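# THE OPTIMAL EXPONENT IN EXPONENTIAL INEQUALITIES FOR VLMC: A THREE-HALVES LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galves, Maume-Deschamps and Schmitt proved exponential inequalities for Variable Length Markov Chains with a rate proportional to $\beta p_{\min}^2$. Here $p_{\min}$ is the probability of the rarest context and $\beta\le\theta^h$, where $\theta$ is the Dobrushin coefficient and $h$ is the height of the tree. We determine how far this dependence on $\theta$, $h$ and $p_{\min}$ can be improved. For a fixed alphabet, the frequencies of all contexts concentrate at rate $\theta p_{\min}/\min(h,p_{\min}^{-1/2})$. An explicit chain shows that this order is optimal when $\theta\le1/2$, $h\ge4$ and $p_{\min}$ is small. Thus, if the height is unrestricted and transition probabilities may be arbitrarily small, the correct power of $p_{\min}$ is $3/2$. In that setting we find, with no logarithmic gap, the minimax sample size for estimating the transition probabilities, and for recovering the tree when its terminal splits are separated.

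**Mathematics Subject Classification.** 62M05, 60J10, 68R15.

**Keywords and phrases.** Variable Length Markov Chain, context tree, Dobrushin coefficient, minimax lower bound, cover time.

## 1. Introduction

In a Variable Length Markov Chain (VLMC), the law of the next symbol depends on a suffix of the past, called its context. The model and the algorithm Context, which estimates the tree of contexts, are due to Rissanen [16]; see also Bühlmann and Wyner [5].

Galves, Maume-Deschamps and Schmitt [10] obtained explicit exponential bounds for word counts, for empirical transition probabilities and for the error probability of this algorithm. The source enters their rates through the factor $\beta p_{\min}^2$. Galves and Leonardi [9] and Garivier and Leonardi [11] treated unbounded trees under weak non-nullness and summable continuity rates, again with exponents quadratic in the probabilities of words.

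Sharper bounds are known under additional information on the source. Belloni and Oliveira [4] use mixing coefficients, Wolfer and Kontorovich [19] the pseudo-spectral gap, and Chan, Ding and Li [6] cover times. Skórski [17] considers binary chains of given order whose transition probabilities are within $\epsilon<3/10$ of $1/2$. He shows that the sample size is then the inverse of the smallest possible context probability, up to a logarithmic factor. These results suggest that the true rate might always be linear in $p_{\min}$, as it is for chains of order one with a fixed Dobrushin coefficient.

We show that it is neither linear nor quadratic. With a fixed Dobrushin coefficient and no restriction on the height, the worst-case time needed to see every context has order $p_{\min}^{-3/2}$. At fixed accuracy and confidence, so does the sample size needed to learn the chain. The upper bounds require no further mixing, continuity or positivity assumption.

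The lower bound comes from a source which may emit at most two 1's in any $m+1$ consecutive positions. It has about $m^2$ contexts, each of probability at least of order $m^{-2}$. The distance between two neighbouring 1's performs a random walk which makes one step every $m$ symbols. Some contexts therefore take time $m^3$ to appear.

The upper bound rests on two observations. First, a path of the chain contributes to commute times only at the steps where part of the memory is erased. This refines the comparison with a symmetrized electric network (see [2, 7]). Second, a path with $m$ different erasing steps forces the contexts to have of order $m^2$ different factors. That argument is in the spirit of Morse and Hedlund [15]. We then use chaining in the commute metric, a method due to Kahn, Kim, Lovász and Vu [12] and Barlow, Ding, Nachmias and Peres [3], and applied to non-reversible chains by Lehec [13].

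Section 2 contains the definitions and statements. We prove the exponential inequality in Section 3, construct the example in Section 4, and derive the minimax results in Section 5.

## 2. Definitions and results

Let $A=\{0,\dots,d-1\}$ with $d\ge2$. Words are written with the most recent symbol on the right, and $z_s^j=z_s\cdots z_j$. A *factor* of a word is a block of consecutive symbols. The letter $C$, and the constants implicit in $\asymp$, depend only on $d$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R^A$.

A *tree* $\tau$ is a finite set of words, called *contexts*, such that every infinite past has exactly one suffix in $\tau$. The tree reduced to the empty word is allowed. The suffixes of contexts are the *nodes*, and their proper suffixes are the *internal nodes*. An internal node $v$ is *terminal* if $av\in\tau$ for every $a\in A$. The height $h$ is the largest length of a context.

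A *probabilistic tree* $(\tau,p)$ attaches a law $p(\cdot|w)$ on $A$ to each context $w$. We set $p(\cdot|x)=p(\cdot|w)$ whenever $w$ is a suffix of $x$. As in [10], the Dobrushin coefficient is
$$\theta=\min_{w,w'\in\tau}\ \sum_{a\in A}\min\big(p(a|w),p(a|w')\big).$$
If $\theta>0$, there is a unique stationary process $(X_i)_{i\in\mathbb Z}$ with these transition probabilities. We write $p(w)=\mathbb P(X_1^{|w|}=w)$ and $p_{\min}=\min_{w\in\tau}p(w)$. The number of occurrences of $w$ in the sample $X_1^n$ is $N_n(w)$.

The separation of the tree is
$$D_*=\min_{v\text{ terminal}}\ \max_{a,b\in A}\|p(\cdot|av)-p(\cdot|bv)\|,$$
with $D_*=1$ for the trivial tree. The tree is minimal exactly when $D_*>0$. This type of separation is used in [11]. The quantity $D(\tau)$ of [10] compares each context with all of its nonempty proper suffixes. For $h\ge2$ we have $D_*\ge D(\tau)$, because the law of the symbol following $v$ is an average of the laws $p(\cdot|av)$.

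For $\theta_0,p_0\in(0,1]$ and $1\le\ell\le\infty$, define
$$\mathcal T=\mathcal T(\theta_0,p_0,\ell)=\{(\tau,p):\ \theta\ge\theta_0,\ p_{\min}\ge p_0,\ h\le\ell\},\qquad \Lambda=\min(\ell,p_0^{-1/2}).$$
Given $\delta>0$, let $R_n$ denote either of the two minimax risks
$$\inf_{\hat\tau}\ \sup_{\mathcal T,\ D_*\ge\delta}\mathbb P(\hat\tau\ne\tau),\qquad\qquad \inf_{\hat p}\ \sup_{\mathcal T}\ \mathbb P\Big(\sup_x\|\hat p(\cdot|x)-p(\cdot|x)\|>\delta\Big).$$
Here $x$ ranges over infinite pasts. The estimators are functions of $X_1^n$ and may depend on the parameters of the class. The second risk involves no separation condition. All statements about $R_n$ hold for both risks.

The lower bounds are proved in the range
$$\theta_0\le\frac12,\qquad p_0\le\frac1{32d^2},\qquad \delta\le\frac1{6d},\qquad \ell\ge4.\tag{2.1}$$

Our main results determine the sample size and the error exponent.

**Theorem 2.1.** *Assume (2.1), with $\ell=\infty$, and let $0<\varepsilon\le1/8$. Then*
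$$\min\{n:R_n\le\varepsilon\}\ \asymp\ \frac{\log(1/\varepsilon)}{\theta_0\,p_0^{3/2}}+\frac{\log(1/(p_0\varepsilon))}{p_0\,\delta^2}.$$

**Theorem 2.2.** *Assume (2.1) and put $E=p_0\min(\delta^2,\theta_0/\Lambda)$. For every $n\ge1$,*
$$\tfrac14\,e^{-CnE}\le R_n\le C\,p_0^{-2}\,e^{-nE/C}.$$

For comparison, the rates in [10] have order at most $\beta p_{\min}^2\delta^2$, where $\beta=1-(1-\theta^h)^{1/h}\le\theta^h$. Our upper bounds apply in particular when $D(\tau)\ge\delta$. Our lower bounds for tree recovery use the weaker condition $D_*\ge\delta$, and we do not claim them for that smaller class.

The first term of Theorem 2.1 is the time spent waiting for contexts. Let $T_{\rm cov}$ be the first $n$ such that every context occurs in $X_1^n$.

**Corollary 2.3.** *If $\theta_0\le1/2$ and $p_0\le1/(32d^2)$, then*
$$\sup_{\mathcal T(\theta_0,p_0,\infty)}\mathbb E\,T_{\rm cov}\asymp\frac1{\theta_0\,p_0^{3/2}}.$$

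These results follow from an exponential inequality and a matching example.

**Theorem 2.4.** *Let $(\tau,p)\in\mathcal T(\theta_0,p_0,\ell)$, with no restriction on the parameters. For $n\ge1$ and $0<t\le1$,*
$$\mathbb P\Big(|N_n(w)-np(w)|>t\,np(w)\ \text{ for some nonempty node }w\Big)\le\frac{54}{p_0\Lambda^2}\exp\Big(-\frac{nt^2\theta_0p_0}{10^7d\,\Lambda}\Big).$$
*For $\ell=\infty$ the right-hand side is $54\exp\big(-nt^2\theta_0p_0^{3/2}/(10^7d)\big)$, whatever the number of contexts.*

**Theorem 2.5.** *Let $\theta_0\le1/2$, $p_0\le1/(32d^2)$ and $\ell\ge4$. There are $(\tau,p)\in\mathcal T(\theta_0,p_0,\ell)$ with $D_*\ge1/2$, and a node $v$, such that for every $n$,*
$$\mathbb P(N_n(v)=0)\ge\frac12\exp\Big(-192\,d^3\,\frac{n\theta_0p_0}{\Lambda}\Big).$$

## 3. Proof of Theorem 2.4

We may assume that $\tau$ is not trivial. Put
$$\omega=\frac d{\theta_0p_0},\qquad H=\Lambda\omega,\qquad K=\frac1{p_0\Lambda^2}\ge1.$$

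The sequence of contexts need not be a Markov chain, so we pass to the finite-state closure of Martín, Seroussi and Weinberger [14]. Let $W$ be the set of all factors of internal nodes, and let
$$S=\{av:\ a\in A,\ v\in W,\ av\notin W\}.$$
Then $S$ is a tree of height $h$ whose internal nodes are the words of $W$. We call its elements *states*. Every state has a suffix in $\tau$, and every node of $\tau$ belongs to $W\cup S$.

For $x\in S$ and $c\in A$, the word $xc$ is not in $W$, so it has a suffix $x\cdot c$ in $S$. We call the edge from $x$ to $x\cdot c$ *erasing* if $x\cdot c\ne xc$. We call this edge, and the letter $c$, *admissible* at $x$ if $p(c|x)\ge\theta_0/d$. By the definition of $\theta$, any two states have a common admissible letter.

Let $Z_i$ be the suffix of $X_{-\infty}^i$ in $S$.

**Lemma 3.1.** *The process $(Z_i)$ is an irreducible Markov chain. Its invariant law satisfies $\pi(x)=p(x)\ge p_0$ for every $x\in S$. In particular, $h\le|W|<|S|\le1/p_0$.*

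*Proof.* The Markov property follows from $Z_{i+1}=Z_i\cdot X_{i+1}$. Let $av\in S$. Suffixes of internal nodes are internal, so $v$ is a prefix of an internal node $vu$ of $\tau$. Then $avu$ is a node. Hence $av$ is a factor of a context, and $p(av)\ge p_0$.

Appending $h$ successive common admissible letters to two states leads them to the same state. There is therefore only one closed class. Since $\pi>0$, no state is transient. Finally, $|S|=(d-1)|W|+1$ and $\sum_x\pi(x)=1$. □

Let $P$ be the transition matrix of $(Z_i)$. Write $T_x$ for the hitting time of $x$ and $T_x^+$ for its first hitting time after time $0$. The commute time $\kappa(x,y)=\mathbb E_xT_y+\mathbb E_yT_x$ is a metric on $S$. Every finite irreducible chain satisfies
$$\pi(x)\,\mathbb P_x(T_y<T_x^+)=1/\kappa(x,y)\qquad(x\ne y);$$
see [1, Chap. 2]. Consequently the function $g(z)=\mathbb P_z(T_x<T_y)$ satisfies
$$g-Pg=\frac1{\kappa(x,y)}\Big(\frac{\mathbf 1_x}{\pi(x)}-\frac{\mathbf 1_y}{\pi(y)}\Big).\tag{3.1}$$

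**Lemma 3.2.** *If an admissible path from $x$ to $y$ uses at most $m$ distinct erasing edges, then $\kappa(x,y)\le2(m+1)\omega$.*

*Proof.* Assume $x\ne y$. After removing loops, the path $x=x_0,\dots,x_k=y$ has distinct vertices. Write $\kappa=\kappa(x,y)$, $q_i=P(x_i,x_{i+1})$ and $V=P(g^2)-(Pg)^2$. By invariance of $\pi$ and (3.1),
$$\sum_z\pi(z)V(z)=\sum_z\pi(z)\,(g-Pg)(z)\,(g+Pg)(z)\le\frac2\kappa.$$
Under $\mathbb P_{x_i}$, the covariance of $g(Z_1)$ and $\mathbf 1\{Z_1=x_{i+1}\}$ equals $q_i\,(g(x_{i+1})-Pg(x_i))$. Hence
$$|Pg(x_i)-g(x_{i+1})|^2\le V(x_i)\,\frac{1-q_i}{q_i}.$$
Set $R=\sum_{i<k}\frac{1-q_i}{\pi(x_i)q_i}$. Using (3.1) and the Cauchy–Schwarz inequality,
$$1=g(x)-g(y)=\frac1{\kappa\pi(x)}+\sum_{i<k}\big(Pg(x_i)-g(x_{i+1})\big)\le\frac1{\kappa\pi(x)}+\sqrt{\frac{2R}\kappa}.$$
Since $\sqrt{2R/\kappa}\le\frac12+R/\kappa$, we obtain
$$\frac\kappa2\le R+\frac1{\pi(x)}=\frac1{\pi(y)}+\sum_{i<k}\Big(\frac1{\pi(x_i)q_i}-\frac1{\pi(x_{i+1})}\Big).$$
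If the $i$-th edge is not erasing, then $x_{i+1}=x_ic$ and $\pi(x_{i+1})=\pi(x_i)q_i$, so its term vanishes. Each remaining term is at most $\omega$, and so is $1/\pi(y)$. □

We next count erasing edges. For a path $x=x_0,\dots,x_k$, write $x=z_{1-|x|}^0$ and let $z_1,\dots,z_k$ be the appended letters. Then $x_j=z_{s_j}^j$ for a nondecreasing sequence $(s_j)$. The edge leaving $x_j$ is erasing exactly when $s_{j+1}>s_j$.

Given $1-|x|\le\sigma\le0$, a *$\sigma$-path* from $x$ is an admissible path with $s_k\le\sigma$. Its *trace* is the set of words
$$F=\{z_s^j:\ 0\le j\le k,\ s_j\le s\le\sigma\}\subset W\cup S.$$

**Lemma 3.3.** *Let $q\ge1$ be an integer. A $\sigma$-path whose trace has fewer than $q^2$ elements uses at most $7q$ distinct erasing edges.*

*Proof.* Let $j_1<\dots<j_M$ be the times $j$ at which the edge leaving $x_j$ is erasing, and put $l_i=s_{j_i}$. Then $j_1\ge0$ and $l_1<\dots<l_M<\sigma$. We may assume $M>7q$.

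Let $i$ be either $2q+1$ or $M-2q$. Then $j_i\ge2q$ and $l_i\le\sigma-2q$. The $q^2$ words
$$z_s^j,\qquad l_i\le s<l_i+q,\quad j_i-q<j\le j_i,$$
all belong to $F$, so two of them coincide. Thus $z_s^j=z_{s+r}^{j+r}$ with $1\le r<q$. It follows that $z$ has period $r$ on the interval $[l_i+q,\,j_i-q]$, which contains $[-q,q]$.

The two choices of $i$ give two intervals, with periods $r,r'<q$. By the theorem of Fine and Wilf [8], a word of length at least $r+r'$ with periods $r$ and $r'$ has period $r''=\gcd(r,r')$. This applies to $z_{-q}^q$. That word contains a full period of each interval, so $z$ has period $r''$ on their union
$$J=[\,l_{2q+1}+q,\ j_{M-2q}-q\,].$$

If $3q<i<M-3q$, then $[l_i,j_i+1]\subset J$. Suppose that two such indices satisfy $j_i\equiv j_{i'}\pmod{r''}$. Then one of the states $x_{j_i}$, $x_{j_{i'}}$ is a suffix of the other, so they are equal. The following letters also agree, so the two edges are equal. These indices therefore account for at most $q-1$ distinct edges. There are $6q+1$ other indices. □

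**Lemma 3.4.** *For every integer $q\ge1$, the space $(S,\kappa)$ can be covered by at most $1+2/(p_0q^2)$ balls of radius $40q\omega$. Its diameter is at most $100H$.*

*Proof.* Let $\mu(x,\sigma)$ be the largest number of distinct erasing edges in a $\sigma$-path from $x$. We have $\mu(x,1-|x|)=0$. Also $\mu(x,\sigma+1)\le\mu(x,\sigma)+1$, because a $(\sigma+1)$-path cannot erase again once $s_j=\sigma+1$.

We first prove a claim. Suppose that $\mu(x,\sigma)$ and $\mu(x',\sigma')$ are at most $7q+1$. Suppose also that a $\sigma$-path from $x$ and a $\sigma'$-path from $x'$ satisfy
$$z_{s+1}^j=(z')_{s'+1}^{j'}\quad\text{for some } j,\ j',\quad s_j\le s\le\sigma,\quad s'_{j'}\le s'\le\sigma'.\tag{3.2}$$
Then $\kappa(x,x')\le40q\omega$.

Indeed, the common word $y$ in (3.2) is a proper suffix of a state, so $y\in W$. Cut the paths at times $j$ and $j'$. Extend both by common admissible letters $c_1,c_2,\dots$, up to the first $i$ with $yc_1^i\notin W$. Both paths now end at the suffix of $yc_1^i$ in $S$. Before the last step, their states were longer than $yc_1^{i-1}$, so they were still a $\sigma$-path and a $\sigma'$-path. Each therefore uses at most $7q+2$ distinct erasing edges. Lemma 3.2 gives $\kappa(x,x')\le4(7q+3)\omega\le40q\omega$.

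Call $x$ *shallow* if $\mu(x,0)\le7q$, and *deep* otherwise. Any two shallow states are within distance $40q\omega$. To see this, apply the claim to paths of length zero with $s=s'=\sigma=\sigma'=0$, so that $y$ is empty.

For each deep $x$, choose $\sigma$ with $\mu(x,\sigma)=7q+1$ and a $\sigma$-path attaining this value. By Lemma 3.3, its trace $F_x$ has at least $q^2$ elements. Take a maximal family of deep states with pairwise disjoint traces. It has at most $|W\cup S|/q^2\le2/(p_0q^2)$ members. The trace of any deep state meets the trace of some member. Deleting the first letter of a common word gives (3.2). The members, together with one shallow state if there is any, are thus the required centres.

It remains to bound the diameter. If $\Lambda=p_0^{-1/2}$, take $q=\lfloor\sqrt2\Lambda\rfloor+1\le\frac52\Lambda$. Then $q^2>|W\cup S|$, so all states are shallow and the diameter is at most $100H$. Otherwise $\Lambda=\ell\ge h$. Two states then merge after $h$ common admissible letters, so their distance is at most $4(h+1)\omega\le8H$. □

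Define the normalized occupation times
$$Y_x=\frac1{\pi(x)}\sum_{i=1}^n\mathbf 1\{Z_i=x\}.$$
The next lemma is a fixed-time form of an estimate in [12]. We prove it with the Donsker–Varadhan martingale.

**Lemma 3.5.** *For $x,y\in S$, $0<\gamma\le1$ and $u>0$,*
$$\mathbb P\Big(Y_x>(1+\gamma)\big(Y_y+u\,\kappa(x,y)/\gamma\big)\Big)\le2e^{-u}.$$

*Proof.* Assume $x\ne y$. Let $\kappa=\kappa(x,y)$ and $f=1+\gamma g$. The product $\prod_{i=1}^nf(Z_{i+1})/Pf(Z_i)$ has mean one. Since $1\le f\le2$,
$$\mathbb E\prod_{i=1}^n\frac{f(Z_i)}{Pf(Z_i)}\le2.$$
By (3.1), $\log(f/Pf)$ vanishes outside $\{x,y\}$. It is at least $\gamma/((1+\gamma)\kappa\pi(x))$ at $x$ and at least $-\gamma/(\kappa\pi(y))$ at $y$. Therefore
$$\mathbb E\exp\Big[\frac\gamma\kappa\Big(\frac{Y_x}{1+\gamma}-Y_y\Big)\Big]\le2,$$
and Markov's inequality gives the result. □

*Proof of Theorem 2.4.* For each $k\ge0$ there is a set $S_k\subset S$ with $|S_k|\le3K4^k$ such that every state is within $80\cdot2^{-k}H$ of $S_k$. If $2^k\le\Lambda$, this is Lemma 3.4 with $q=\lceil2^{-k}\Lambda\rceil$. If $2^k>\Lambda$, take $S_k=S$, which has at most $1/p_0=K\Lambda^2$ elements. Let $S_{-1}$ consist of one arbitrary state.

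Link each point of $S_k$, $k\ge0$, to a nearest point of $S_{k-1}$. Such a link has length at most $160\cdot2^{-k}H$. Put
$$\gamma=t/28,\qquad u=nt^2/(10^6H),$$
and suppose that $u\ge1$. Apply Lemma 3.5 in both directions to each link of level $k$, with parameters $\gamma2^{-k/2}$ and $u+2k$. The total exceptional probability is at most
$$\sum_{k\ge0}12K4^ke^{-u-2k}\le27Ke^{-u}.$$
Any two states are joined through $S_{-1}$ by at most two links of each level. Moreover,
$$2\sum_{k\ge0}2^{-k/2}\le7,\qquad 320\sum_{k\ge0}(u+2k)2^{-k/2}\le6400u.$$
Outside the exceptional event we thus have, for all $x$ and $y$,
$$Y_x\le e^{7\gamma}\big(Y_y+6400uH/\gamma\big)\le e^{t/4}\big(Y_y+nt/4\big).$$
Now $\sum_x\pi(x)Y_x=n$. Averaging over $y$ gives $Y_x\le(1+t)n$, and averaging over $x$ gives $Y_y\ge(1-t)n$. Hence
$$\mathbb P\Big(\max_x|Y_x-n|>tn\Big)\le27K\exp\Big(-\frac{nt^2}{10^6H}\Big).\tag{3.3}$$
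This bound is trivial when $u<1$.

Let $w$ be a nonempty node of $\tau$, and let $L_n(w)$ count the $i\in[1,n]$ for which $w$ is a suffix of $X_{-\infty}^i$. Since $w\in W\cup S$, the ratio $L_n(w)/p(w)$ is a weighted average of the $Y_x$ over the states $x$ ending in $w$. Also,
$$L_n(w)-L_h(w)\le N_n(w)\le L_n(w).$$
The theorem is trivial unless $nt^2\ge8H$. In that case $n'=\lfloor nt/4\rfloor$ satisfies $n'\ge nt/8\ge H\ge h$. Apply (3.3) to the pairs $(n,t/2)$ and $(n',1)$. With probability at least $1-54K\exp(-nt^2/(10^7H))$, every nonempty node satisfies
$$|L_n(w)-np(w)|\le\tfrac t2\,np(w),\qquad L_h(w)\le2n'p(w)\le\tfrac t2\,np(w).$$
The theorem follows. □

## 4. Proof of Theorem 2.5

Put $p_1=(d-1)^2p_0\le1/32$. Let $m=2r$ be the largest even integer not exceeding $\min(\ell,(2p_1)^{-1/2})$. Then
$$m\ge4,\qquad m^2\le\frac1{2p_1},\qquad m\ge\frac\Lambda{3d}.\tag{4.1}$$
We first define a binary chain, with $\alpha=2p_1/(1-\theta_0)\le4p_1$.

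| Context | Range | Probability of emitting 1 |
|---|---|---|
| $B_{i,j}=10^i10^j$ | $i,j\ge0,\ i+j\le m-2$ | $0$ |
| $U_j=0^{m-1-j}10^j$ | $0\le j\le m-2$ | $1-\theta_0$ |
| $o=0^{m-1}$ | | $\alpha$ |

This tree has height $m$. Its internal nodes are the words of length less than $m$ with at most one 1, other than $o$. They are closed under taking factors, so the states are the contexts themselves.

Every context emits 0 with probability at least $\theta_0$, so $\theta\ge\theta_0$. The terminal nodes are the words $0^i10^j$ of length $m-1$. Their children are $B_{i,j}$ and $U_j$, so $D_*=1-\theta_0$. We single out the terminal node
$$v=0^{r-1}10^{r-1}.$$

**Lemma 4.1.** *This chain satisfies $p_{\min}\ge p_1$, $p(o)\ge1/2$ and $p(v)\le6p_1$.*

*Proof.* The letter 0 sends $B_{i,j}$ to $B_{i,j+1}$ when $i+j<m-2$. It sends both $B_{m-2-j,j}$ and $U_j$ to $U_{j+1}$, or to $o$ if $j=m-2$, and it fixes $o$. The letter 1 sends $U_j$ to $B_{j,0}$ and $o$ to $U_0$.

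Give weight $1$ to each $B_{i,j}$, weight $1/(1-\theta_0)$ to each $U_j$, and weight $1/(2p_1)$ to $o$. Each $B_{i,j}$ receives flow $1$. Each $U_j$ with $j\ge1$ receives flow
$$1+\frac{\theta_0}{1-\theta_0}=\frac1{1-\theta_0},$$
and $o$ receives the same flow from the other states. The flow from $o$ to $U_0$ is $\alpha/(2p_1)=1/(1-\theta_0)$. Thus the weights are invariant.

The states other than $o$ have total weight at most $\binom m2+2(m-1)\le m^2$. By (4.1), the total weight lies between $1/(2p_1)$ and $1/p_1$. Every state has weight at least 1, and the two children of $v$ have total weight at most 3. The three bounds follow. □

**Lemma 4.2.** *Given that the chain has just left $o$, the probability that it visits $\{0v,1v\}$ before returning to $o$ is at most $8\theta_0/m$.*

*Proof.* Let $g_1,g_2,\dots$ be the distances between successive 1's, starting from the 1 with which the chain left $o$. Let $G_1,G_2,\dots$ be independent, with $\mathbb P(G_k\ge j)=\theta_0^j$ for $j\ge0$. Their mean is $\bar G=\theta_0/(1-\theta_0)$.

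After a gap $g\le m-1$, the next $m-g$ symbols are forced to be 0. The excursion can therefore be generated by
$$g_1=1+G_1,\qquad g_{k+1}=m+1-g_k+G_{k+1}.$$
It ends during the first gap for which this recursion gives a value at least $m$. Writing $\xi_k=G_1-G_2+\dots+(-1)^{k-1}G_k$, we have
$$g_k=1+\xi_k\quad(k\text{ odd}),\qquad g_k=m-\xi_k\quad(k\text{ even}).$$

Let $\nu$ be the first $k\ge1$ such that either $k$ is odd and $\xi_k\ge r-1$, or $k$ is even and $\xi_k\le0$. If $\nu$ is even, the excursion ends in gap number $\nu$, and all its odd gaps are smaller than $r$. Every 1 of the excursion is adjacent to an odd gap, so $v$ does not occur. It suffices to bound $q=\mathbb P(\nu\text{ is odd})$.

Before time $\nu$ we have $0\le\xi_k<r-1$. Each odd step therefore stops the walk with probability at least $\theta_0^{r-1}$, and $\mathbb E\nu<\infty$. The process $\xi_k-\bar G\,\mathbf 1\{k\text{ odd}\}$ is a martingale with independent increments of bounded mean absolute value, so optional stopping applies. By lack of memory, the overshoot at either boundary has conditional mean $\bar G$. Hence
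$$0=q(r-1)-(1-q)\bar G.$$
Thus $q\le\bar G/(r-1)\le8\theta_0/m$. □

*Proof of Theorem 2.5.* Count each step from $o$ to itself as a trivial excursion. Successive excursions are independent, and each lasts at least one step. Each meets $\{0v,1v\}$ with probability at most $8\alpha\theta_0/m\le32\theta_0p_1/m\le1/8$. By Lemma 4.1 and (4.1),
$$\mathbb P\big(Z_0,\dots,Z_n\notin\{0v,1v\}\big)\ge\frac12\Big(1-\frac{32\theta_0p_1}m\Big)^n\ge\frac12\exp\Big(-192\,d^3\,\frac{n\theta_0p_0}\Lambda\Big).\tag{4.2}$$

To pass to the alphabet $A$, replace each 1 by an independent uniform letter of $\{1,\dots,d-1\}$. The contexts of the new chain are the words which project onto binary contexts. The quantities $\theta$, $h$ and $D_*$ are unchanged. A binary context contains at most two 1's, so $p_{\min}\ge p_1/(d-1)^2=p_0$. The word $v$ is still a node, and $N_n(v)=0$ on the event in (4.2). □

## 5. Proof of the main theorems

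We prove one upper bound and two lower bounds on $R_n$. Throughout this section (2.1) is assumed.

**Lemma 5.1.** *For every $n\ge1$,*
$$R_n\le\frac{54}{p_0\Lambda^2}\exp\Big(-\frac{n\theta_0p_0}{10^8d\,\Lambda}\Big)+\frac{64d}{p_0^2}\exp\Big(-\frac{np_0\delta^2}{200}\Big).$$

*Proof.* The bound is trivial if $np_0<8$. Otherwise put $k=\lfloor np_0/8\rfloor\ge np_0/16$.

Call a word $w$ *frequent* if $|w|\le1/p_0$ and $N_{n-1}(w)\ge2k$. By convention, the empty word occurs at every positive time. For frequent $w$, let $\tilde p(\cdot|w)$ be the empirical law of the letters following its occurrences number $k+1,\dots,2k$.

For a past $x$, set $\hat p(\cdot|x)=\tilde p(\cdot|w)$, where $w$ is the longest frequent suffix of $x$. Mark a word $y$ if it has two frequent children with
$$\|\tilde p(\cdot|ay)-\tilde p(\cdot|by)\|>\delta/2.$$
Let $\hat\tau$ be the tree whose internal nodes are the suffixes of marked words. This is a version of the algorithm Context which uses only $p_0$ and $\delta$.

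Call a word *long* if it has a suffix in $\tau$. Consider the following two events.

(i) Every node of $\tau$ is frequent.

(ii) Every long frequent word $w$ satisfies $\|\tilde p(\cdot|w)-p(\cdot|w)\|\le\delta/5$.

We have $h\le1/p_0$ and $2k\le(n-1)p_0/2$. Theorem 2.4, with $t=1/2$, therefore bounds the probability that (i) fails by the first term of the lemma.

Fix a long word $w$ with $p(w)>0$. The probability that its $k$-th occurrence is completed by time $n-1$ is at most $np(w)/k$. Given this event, consider the letters following its next $k$ occurrences in the infinite sequence. By the strong Markov property they are independent with law $p(\cdot|w)$. By Hoeffding's inequality, (ii) fails with probability at most
$$\sum_{|w|\le1/p_0}\frac{np(w)}k\cdot2d\,e^{-2k\delta^2/25}\le\frac2{p_0}\cdot\frac{16}{p_0}\cdot2d\,e^{-np_0\delta^2/200}.$$

Suppose that (i) and (ii) hold. The longest frequent suffix of any past is then long, so the error of $\hat p$ is at most $\delta/5$. No long word is marked, because the estimates at its children differ by at most $2\delta/5$. Hence all marked words are internal nodes. If $D_*\ge\delta$, every terminal node is marked, because two of its children have estimates differing by at least $3\delta/5$. Every internal node is a suffix of a terminal one, so $\hat\tau=\tau$. □

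**Lemma 5.2.** *For every $n\ge1$,*
$$R_n\ge\tfrac14\exp(-Cn\theta_0p_0/\Lambda)\qquad\text{and}\qquad R_n\ge\tfrac14\exp(-Cnp_0\delta^2).$$

*Proof.* We modify the binary chain of Section 4. The passage to $d$ letters is as before. It only adds independent randomness to the sample.

By the weights in Lemma 4.1, the probability that $v$ is followed by 1 is
$$\bar p=\frac{1-\theta_0}{2-\theta_0}\in\Big[\frac13,\frac12\Big].$$
For $0\le\lambda\le1$, define $\mathbb P_\lambda$ by replacing $p(1|av)$ with $\lambda p(1|av)+(1-\lambda)\bar p$ for $a=0,1$.

A given letter sends $0v$ and $1v$ to the same state, and the total flow carried by that letter is unchanged. All these chains therefore have the same invariant law $\pi$ on $S$. They still emit 0 with probability at least $\theta_0$ from every state, so they all belong to $\mathcal T$.

For $\lambda>0$ the tree is $\tau$, and $D_*\ge\lambda/2$. For $\lambda=0$, the word $v$ becomes a context. Its sibling $B_{r-2,r-1}$ never emits 1, so the pruned tree has $D_*\ge1/3$. At $1v$, the transition probabilities of $\mathbb P_\lambda$ and $\mathbb P_0$ differ by $\lambda\bar p\ge\lambda/3$.

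Thus, for $7\delta\le\lambda\le1$, both chains are allowed in either estimation problem, and no answer is correct for both. Even if the initial state is revealed,
$$R_n\ge\frac12\sum_{\mathbf z}\min\big(\mathbb P_0(\mathbf z),\mathbb P_\lambda(\mathbf z)\big),\tag{5.1}$$
where $\mathbf z$ ranges over the values of $(Z_0,\dots,Z_n)$.

Take $\lambda=1$. A trajectory avoiding $\{0v,1v\}$ has the same probability under both laws. So (4.2) gives the first bound.

Now take $\lambda=7\delta$. By the chain rule, and since relative entropy is at most the $\chi^2$ divergence,
$$\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_0)\le n\,p(v)\,\frac{\lambda^2}{\bar p(1-\bar p)}\le27np_1\lambda^2.$$
The sum in (5.1) is at least $\frac12e^{-\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_0)}$, by the Bretagnolle–Huber inequality [18, Lemma 2.6]. This gives the second bound. □

The last lower bound is a standard argument with many alternatives.

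**Lemma 5.3.** *If $\ell=\infty$ and $R_n\le\varepsilon\le1/8$, then $Cnp_0\delta^2\ge\log(1/(p_0\varepsilon))$.*

*Proof.* Choose $k\ge1$ with $d^{-k-2}<p_0\le d^{-k-1}$. Let $\mathbb Q$ be the uniform i.i.d. law, and let $\chi=\mathbf 1_0-\mathbf 1_1$ on $A$. For $y\in A^k$, let $\mathbb Q_y$ have transition probabilities
$$p(c|ay)=\frac1d+3\delta\,\chi(a)\chi(c),$$
and uniform transitions after pasts which do not end in $y$.

Since $\sum_a\chi(a)=0$, the uniform law on $A^{k+1}$ is invariant. The internal nodes of the tree are the suffixes of $y$. We have $p_{\min}=d^{-k-1}$, $D_*=6\delta$ and $\theta=1-6\delta\ge1/2$. So all these chains, and $\mathbb Q$, are allowed. The $\chi^2$ bound gives, for the laws of $X_1^n$,
$$\mathrm{KL}(\mathbb Q_y\|\mathbb Q)\le36nd^{-k}\delta^2\le36d^2np_0\delta^2.$$

The trees are distinct, and any two of the transition kernels differ by at least $3\delta$ at some past. Take an estimator with worst-case error probability at most $2\varepsilon$, and let $E_y$ be the event that its answer is correct for $\mathbb Q_y$. These events are disjoint, and on each of them the answer is wrong for $\mathbb Q$. Hence some $y$ satisfies $\mathbb Q(E_y)\le2\varepsilon d^{-k}$, while $\mathbb Q_y(E_y)\ge3/4$. By data processing, and since $d^k/\varepsilon\ge16$,
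$$\mathrm{KL}(\mathbb Q_y\|\mathbb Q)\ge\frac34\log\frac{d^k}{2\varepsilon}-\log2\ge\frac14\log\frac{d^k}\varepsilon\ge\frac1{12}\log\frac1{p_0\varepsilon}.$$
The last step uses $d^{3k}>1/p_0$. □

*Proof of Theorem 2.1.* Here $\Lambda=p_0^{-1/2}$, so the first prefactor in Lemma 5.1 equals 54. That lemma gives the upper bound. Conversely, if $R_n\le\varepsilon$, Lemma 5.2 gives
$$Cn\theta_0p_0^{3/2}\ge\log\frac1{4\varepsilon}\ge\frac13\log\frac1\varepsilon.$$
Lemma 5.3 supplies the other term. □

*Proof of Theorem 2.2.* Combine Lemmas 5.1 and 5.2, using $\Lambda\ge1$. □

*Proof of Corollary 2.3.* Write $\mathbb E\,T_{\rm cov}=\sum_{n\ge0}\mathbb P(T_{\rm cov}>n)$. Bound the terms from above by Theorem 2.4 with $t=1/2$. For the chain of Theorem 2.5, bound them from below by $\mathbb P(N_n(v)=0)$. □

We end with two remarks on the hypotheses.

First, the assumption in [10] that all transition probabilities are positive does not improve the minimax rates. Take a chain allowed for the parameters $(\theta_0,2p_0,2\delta)$, and mix each of its transition laws with the uniform law, giving the latter weight $\eta$. The tree is unchanged and $\theta$ does not decrease. As $\eta\to0$, the transition probabilities, $p_{\min}$ and the law of $X_1^n$ converge to their original values. So, for each $n$, the minimax risk over positive chains with parameters $(\theta_0,p_0,\delta)$ is at least the unrestricted risk with parameters $(\theta_0,2p_0,2\delta)$. Theorems 2.1 and 2.2 therefore hold for positive chains, once the bounds on $p_0$ and $\delta$ in (2.1) are halved.

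Second, the weak non-nullness coefficient $\sum_a\min_wp(a|w)$ of [9, 11] is at most $\theta$, and it is at least $\theta_0$ in all our examples. Every result of Section 2 thus remains true if it replaces $\theta$ in the definition of $\mathcal T$.
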